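\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}
\title{An elementary proof of controllability for some parabolic PDE
with a quadratic gradient term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fern\'andez proved that the Dirichlet problem for
$y_t-\Delta y=\phi(y)|\nabla y|^2+u\chi_\omega$ in a bounded $C^2$ domain is
approximately and null controllable with bounded controls on any nonempty open
set $\omega$, when $\phi$ is continuous with a primitive bounded below and the
initial state lies in $H_0^1\cap L^\infty$. We prove this theorem, its linear
case included, from textbook facts. Hardy's inequality and the three lines
theorem take the place of Carleman estimates. Approximate controllability with
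initial controls is also recovered.
\end{abstract}
\end{frontmatter}

\section{Introduction}

This note concerns the control system
\begin{equation}
\left\{
\begin{array}{rcll}
y_t-\Delta y & = & \phi(y)\,|\nabla y|^2+u\chi_\omega & \mbox{in } Q_T=\Omega\times(0,T),\\
y & = & 0 & \mbox{on } \Sigma_T=\Gamma\times(0,T),\\
y(0) & = & y_0 & \mbox{in } \Omega.
\end{array}
\right.\label{E1}
\end{equation}
Here $T>0$, the set $\Omega\subset\mathbb R^n$ is bounded, open and connected,
its boundary $\Gamma$ is $C^2$, and $\chi_\omega$ is the indicator of a nonempty
open set $\omega\subset\Omega$. The function $\phi$ is continuous and has a
primitive bounded below, and $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$. We
write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of
$L^2(\Omega)$, $B(a,r)$ for open balls of $\mathbb R^n$, and
$d(x)=\operatorname{dist}(x,\Gamma)$.

The system is \emph{null controllable} at time $T$ if every such $y_0$ admits a
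control and a corresponding solution with $y(T)=0$. It is \emph{approximately
controllable} in $L^2(\Omega)$ at time $T$ if, for every such $y_0$, the
attainable states $y(T)$ are dense in $L^2(\Omega)$.

Fern\'andez \cite[Theorem 1]{F} obtained both properties with controls in
$L^\infty(\omega\times(0,T))$. He reduces (\ref{E1}) to the heat equation by the
Cole--Hopf transformation, and then quotes two theorems on that equation:
approximate controllability, and null controllability with bounded controls.
The difficulty lies in these two theorems, which form the case $\phi=0$ of his
result. The main known routes to the second one are the following.

\begin{itemize}
\item Carleman estimates up to the boundary, either elliptic \cite{LR} or
parabolic \cite{FI}. The version with bounded controls used in \cite{F} is
\cite[Theorem 3.1]{DFGZ}, which combines the parabolic estimate with regularity
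arguments.
\item Parabolic frequency functions, or logarithmic convexity of weighted
energies \cite{PWZ,P}. This is most direct in convex or star-shaped domains, and
has to be localized in general ones.
\item Analyticity. The work closest to ours is that of Apraiz, Escauriaza, Wang
and Zhang \cite{AEWZ}, which builds on \cite{AE}. For sums $f$ of Dirichlet
eigenfunctions with eigenvalues at most $\mu^2$, they prove
$\|f\|\le Ce^{C\mu}\|f\|_{L^1(\omega)}$ in locally star-shaped Lipschitz
domains. They use a three-ball inequality at the boundary, a Carleman inequality
for Cauchy data, and a propagation of smallness theorem for analytic functions
(Lemmas 3--5 and Theorem 4 there). A complex-analytic method for boxes, certain
triangles and other special domains is given in \cite{ES}.
\end{itemize}

Our contribution is a proof of Fern\'andez's theorem (Theorem \ref{T1} below)
that uses none of these results, and no weighted energy estimate, boundary
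unique continuation or regularity bootstrap. The saving comes from settling for
the factor $\exp(C\mu^{3/2})$ in place of $e^{C\mu}$. This gives up the optimal
cost of the controls, about which the theorem says nothing. By Hardy's
inequality, $f$ is large at some point at distance at least $c/\mu$ from
$\Gamma$. One interior lemma then moves this point away from $\Gamma$ in two
steps, and on to $\omega$ in a bounded number of further steps. Since the
argument is pointwise, it gives the $L^1(\omega)$ norm, and hence bounded
controls, directly.

We have not found this treatment of the boundary in the literature. The other
ideas are known. The harmonic extension of eigenfunction sums comes from
\cite{LR,JL}. The holomorphic extension of a harmonic function along a diameter
is classical, and Hadamard's theorem is applied along lines for control purposes
in \cite{AE}. The time iteration is that of Lebeau and Robbiano \cite{LR}, and it
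is well known to work with any power of $\mu$ below $2$ (see \cite{Mi,Ma}). The
reduction of (\ref{E1}) to the heat equation is that of \cite{F}. All these steps
are proved below.

\section{Sums of eigenfunctions}

Let $(e_j)$ be an orthonormal basis of $L^2(\Omega)$ with
$-\Delta e_j=\lambda_je_j$ and
$e_j\in H_0^1(\Omega)\cap C^\infty(\Omega)\cap C(\overline\Omega)$. Put
$E_\mu=\operatorname{span}\{e_j:\lambda_j\le\mu^2\}$, and let $e^{t\Delta}$ be
the Dirichlet heat semigroup. Besides Poisson's formula and the interior gradient
estimate for harmonic functions \cite[Chapter 2]{GT}, we need four standard
facts.

\begin{itemize}
\item[(a)] \emph{Hardy's inequality} (see \cite{BM}). There is $H>0$ such that
$\|f/d\|\le H\|\nabla f\|$ for all $f\in H_0^1(\Omega)$.
\item[(b)] \emph{Interior balls} \cite[Section 14.6]{GT}. There is $R>0$ such
that $B(p+r\nu(p),r)\subset\Omega$ for all $p\in\Gamma$ and $0<r\le R$, where
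$\nu$ is the inner unit normal.
\item[(c)] \emph{Comparison with the Gaussian} \cite{D}. The kernel of
$e^{t\Delta}$ lies between $0$ and the heat kernel of $\mathbb R^n$. Hence
$\|e^{t\Delta}h\|_\infty\le\|h\|_\infty$ and
$\|e^{t\Delta}h\|_\infty\le t^{-n/4}\|h\|$.
\item[(d)] \emph{Three lines theorem} \cite[Theorem 12.8]{R}. If $G$ is
holomorphic near the strip $0\le\operatorname{Re}w\le b$, with $|G|\le1$ on the
strip and $|G|\le m$ on the imaginary axis, then
$|G(\beta)|\le m^{1-\beta/b}$ for $0<\beta<b$.
\end{itemize}

Any $f\in E_\mu$ can be written as $e^{t\Delta}h$ with $t=\mu^{-2}$ and
$\|h\|\le3\|f\|$, so (c) gives $\|f\|_\infty\le3\mu^{n/2}\|f\|$. If
$f=\sum c_je_j\in E_\mu$ and $\|f\|=1$, the function
$U(x,s)=\sum c_j\exp(s\sqrt{\lambda_j})\,e_j(x)$ is harmonic in
$\Omega\times\mathbb R$, and this bound applied to $U(\cdot,s)$ shows that
\begin{equation}
U(x,0)=f(x),\qquad |U(x,s)|\le3\mu^{n/2}e^{\mu|s|}.\label{E2}
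\end{equation}

The next lemma passes from a point near the edge of a ball to the concentric
ball of half the radius. What matters is that the exponent grows only like
$1/\eta$.

\begin{lemma}\label{L1}
There is $\mu_0$, depending only on $n$, with the following property. Let
$\mu\ge\mu_0$, $f\in E_\mu$ and $\|f\|=1$. Let $B(a,r)\subset\Omega$ with
$r\ge\mu^{-1/2}$, and let $1/\mu\le\eta\le1/2$. If $|x-a|\le(1-\eta)r$, then
\[
\max_{|x'-a|\le r/2}|f(x')|\ \ge\ \left(e^{-2\mu r}|f(x)|\right)^{3/\eta}.
\]
\end{lemma}

\begin{proof}
Write $x=a+\sigma r\mathbf e$, where $|\mathbf e|=1$ and $0\le\sigma\le1-\eta$.
Poisson's formula in the ball of $\mathbb R^{n+1}$ with centre $(a,0)$ and radius
$r$ gives, for $-1<\zeta<1$,
\[
f(a+\zeta r\mathbf e)=\int_{S^n}
\frac{(1-\zeta^2)\,U\big((a,0)+r\xi\big)}
{(1-\zeta e^{i\gamma})^{\frac{n+1}2}\,(1-\zeta e^{-i\gamma})^{\frac{n+1}2}}\,d\xi .
\]
Here $d\xi$ is the normalized surface measure and $\gamma$ is the angle between
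$\xi$ and $(\mathbf e,0)$. With principal powers, the right side is a holomorphic
function $g(\zeta)$ in the unit disc. For $|\zeta|\le1-\eta/2$ we have
$|1-\zeta e^{\pm i\gamma}|\ge\eta/2\ge1/(2\mu)$, so (\ref{E2}) gives
\[
|g(\zeta)|\le6(2\mu)^{n+1}\mu^{n/2}e^{\mu r}\le e^{\sqrt\mu}e^{\mu r}\le e^{2\mu r},
\]
once $\mu_0$ is large enough.

Define $b>0$ by $\cosh b=2-\eta$, and set
\[
G(w)=e^{-2\mu r}g\left(\tfrac12\cosh w\right),\qquad
m=e^{-2\mu r}\max_{[-1/2,1/2]}|g|\le1 .
\]
The maximum in the statement is at least $m$, so it suffices to show that
$e^{-2\mu r}|f(x)|\le m^{\eta/3}$. This is clear if $\sigma\le1/2$. Otherwise
$2\sigma=\cosh\beta$ with $0<\beta<b$. As
$|\cosh w|\le\cosh(\operatorname{Re}w)$, the function $G$ satisfies the
hypotheses of (d). Thus $e^{-2\mu r}|f(x)|=|G(\beta)|\le m^\theta$ with
$\theta=1-\beta/b$. Finally $\theta\ge\eta/3$, because
\[
\eta\le\cosh b-\cosh\beta\le\theta\,b\sinh b\le\theta\sinh^2b\le3\theta .
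\]
\end{proof}

\begin{proposition}\label{P1}
There is $C=C(\Omega,\omega)$ such that
\begin{equation}
\|f\|\le\exp(C\mu^{3/2})\,\|f\|_{L^1(\omega)}
\qquad\mbox{for all }\mu\ge1,\ f\in E_\mu.\label{E3}
\end{equation}
\end{proposition}

\begin{proof}
The spaces $E_\mu$ increase with $\mu$, so we may take $\mu$ large in terms of
$\Omega$ and $\omega$. We may also take $\|f\|=1$. The letter $C$ stands for
positive constants depending only on $\Omega$ and $\omega$.

\emph{Step 1: a starting point.} By (a), $\|f/d\|\le H\mu$, so the integral of
$f^2$ over $\{d<1/(2H\mu)\}$ is at most $1/4$. Since $\Omega$ has finite measure,
there is $x_0\in\Omega$ with
\[
d(x_0)\ge1/(2H\mu),\qquad |f(x_0)|\ge e^{-C}.
\]

\emph{Step 2: leaving the boundary.} Let $\mu^{-1/2}\le r\le R$ and
$1/\mu\le\eta\le1/2$. Suppose that $x\in\Omega$ satisfies $d(x)\ge\eta r$ and
$|f(x)|\ge e^{-L}$, with $L\ge0$. Then some $x'\in\Omega$ satisfies
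\begin{equation}
d(x')\ge r/2,\qquad |f(x')|\ge\exp\big(-3(L+2\mu r)/\eta\big).\label{E4}
\end{equation}
Indeed, if $d(x)\ge r$ we take $x'=x$. If not, write $x=p+d(x)\nu(p)$ with $p$ a
nearest point of $\Gamma$, and put $a=p+r\nu(p)$. Then $B(a,r)\subset\Omega$ by
(b), and $|x-a|=r-d(x)\le(1-\eta)r$, so Lemma \ref{L1} provides $x'$.

Apply (\ref{E4}) to $x_0$ with $r=\mu^{-1/2}$ and $\eta=1/(2H\sqrt\mu)$. We get a
point $x_1$ with
\[
d(x_1)\ge1/(2\sqrt\mu),\qquad |f(x_1)|\ge e^{-C\mu}.
\]
Apply it to $x_1$ with $r=R$ and $\eta=1/(2R\sqrt\mu)$. We get a point $x_2$ with
\[
d(x_2)\ge R/2,\qquad |f(x_2)|\ge\exp(-C\mu^{3/2}).
\]

\emph{Step 3: reaching $\omega$.} Fix $x_*\in\omega$ and a compact connected set
$K\subset\Omega$ containing $x_*$ and $\{x\in\Omega:d(x)\ge R/2\}$. Fix
$0<\rho\le\operatorname{dist}(K,\Gamma)$ with $B(x_*,2\rho)\subset\omega$. Cover
$K$ by $N$ balls of radius $\rho/8$ centred in $K$, one of them at $x_*$. These
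choices do not depend on $f$ or $\mu$. Since $K$ is connected, there are centres
$a_1,\ldots,a_l=x_*$, with $l\le N$, such that $|x_2-a_1|\le\rho/8$ and
$|a_{i+1}-a_i|\le\rho/4$.

A point within $\rho/2$ of $a_i$ is within $3\rho/4$ of $a_{i+1}$. If
$|f|\ge e^{-L}$ at that point, Lemma \ref{L1} with $r=\rho$ and $\eta=1/4$ gives
a point within $\rho/2$ of $a_{i+1}$ where $|f|\ge e^{-12(L+2\mu\rho)}$. After at
most $N$ such moves we reach a point $x_3$ with
\[
|x_3-x_*|\le\rho/2,\qquad |f(x_3)|\ge\exp(-C\mu^{3/2}).
\]

\emph{Step 4: integrating.} By (\ref{E2}) and the gradient estimate for $U$, we
have $|\nabla f|\le3(n+1)\rho^{-1}\mu^{n/2}e^{\mu\rho}$ in $B(x_*,\rho)$. Take
$M=\exp(C\mu^{3/2})$ with $C$ so large that $|f(x_3)|\ge1/M$, $M^2\ge1/\rho$ and
$|\nabla f|\le M$ in $B(x_*,\rho)$. Then $|f|\ge1/(2M)$ on
$B(x_3,1/(2M^2))\subset B(x_*,\rho)\subset\omega$. Integration over this ball
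gives (\ref{E3}).
\end{proof}

\begin{remark}
A single move in Step 2, with $r=R$, would give $\exp(C\mu^2)$. The decay
$e^{-\mu^2t}$ of the high modes cannot absorb that factor in short times. This is
the reason for the intermediate radius $\mu^{-1/2}$.
\end{remark}

\section{Internal distributed control}

As in \cite{F}, a solution of (\ref{E1}) is a function
$y\in L^2(0,T;H_0^1(\Omega))\cap L^\infty(Q_T)$ with $y_t\in L^2(Q_T)$ and
$y(0)=y_0$ that satisfies the equation in the sense of distributions. The
hypothesis on the nonlinearity is
\begin{itemize}
\item[{\bf (H)}] $\phi\in C(\mathbb R)$ and, for some $\alpha\le0$, we have
$\int_0^r\phi(s)\,ds\ge\alpha$ for all $r\in\mathbb R$.
\end{itemize}

We begin with the linear problem
\begin{equation}
z_t-\Delta z=v\chi_\omega\ \mbox{ in }Q_T,\qquad z=0\ \mbox{ on }\Sigma_T,
\qquad z(0)=z_0.\label{E5}
\end{equation}
For $z_0\in L^2(\Omega)$ and bounded $v$, Duhamel's formula gives its solution
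$z\in C([0,T];L^2(\Omega))$. If $z_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$, the
basic $L^2$ theory \cite[Chapter III]{L} and (c) give
\begin{equation}
z\in L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))\cap L^\infty(Q_T),\qquad
z_t\in L^2(Q_T).\label{E6}
\end{equation}
Let $E=\bigcup_\mu E_\mu$. This space is dense in $L^2(\Omega)$, and
$e^{T\Delta}E=E$.

\begin{proposition}\label{P2}
For all $z_0\in L^2(\Omega)$ and $z_d\in E$ there is
$v\in L^\infty(\omega\times(0,T))$ such that the solution of (\ref{E5}) satisfies
$z(T)=z_d$.
\end{proposition}

\begin{proof}
Write $z_d=e^{T\Delta}h_d$ with $h_d\in E$. Replacing $z_0$ by $z_0-h_d$, we may
assume that $z_d=0$.

Consider a state $h\in L^2(\Omega)$ and numbers $\tau>0$, $\mu\ge1$. The function
\[
q=-\sum_{\lambda_j\le\mu^2}\frac{\lambda_j\,(h,e_j)}{e^{\lambda_j\tau}-1}\,e_j
\]
satisfies $\|q\|\le\|h\|/\tau$. By (\ref{E3}), the functional
$f|_\omega\mapsto(q,f)$, $f\in E_\mu$, is well defined on a subspace of
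$L^1(\omega)$ and has norm at most $\exp(C\mu^{3/2})\|q\|$. The Hahn--Banach
theorem gives $V\in L^\infty(\omega)$ with
\begin{equation}
\int_\omega Ve_j\,dx=(q,e_j)\quad(\lambda_j\le\mu^2),\qquad
\|V\|_\infty\le\tau^{-1}\exp(C\mu^{3/2})\|h\|.\label{E7}
\end{equation}
Starting from $h$, apply the time-independent control $V$ for a time $\tau$. The
new state has norm at most $\|h\|+\tau|\Omega|^{1/2}\|V\|_\infty$. For
$\lambda_j\le\mu^2$, its $j$th coefficient is
\[
e^{-\lambda_j\tau}(h,e_j)+\frac{1-e^{-\lambda_j\tau}}{\lambda_j}\,(q,e_j)=0 .
\]
After a further time $\tau$ with zero control, the norm is therefore at most
$\exp(C\mu^{3/2}-\mu^2\tau)\|h\|$, with a larger $C$.

Put $t_k=T(1-2^{-k})$. For $k=1,2,\ldots$, carry out this construction on
$[t_{k-1},t_k]$ with $h=z(t_{k-1})$, $\tau=2^{-k-1}T$ and $\mu=16^k$, and call
$V_k$ the function in (\ref{E7}). Then
\[
\|z(t_k)\|\le\kappa_k\|z(t_{k-1})\|,\qquad
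\kappa_k=\exp\left(C\,64^k-\tfrac T2\,128^k\right).
\]
Since $\kappa_k\to0$, the norms $\|z(t_k)\|$ are bounded by some $A$. Hence
$\|z(t_k)\|\le A\kappa_k\to0$ and, by (\ref{E7}),
\[
\|V_{k+1}\|_\infty\le2^{k+2}T^{-1}\exp(C\,64^{k+1})\,A\kappa_k\longrightarrow0 .
\]
So the control is bounded on $\omega\times(0,T)$, and $z(T)=0$ by continuity.
\end{proof}

We now use the Cole--Hopf transformation, following \cite{F}. Under {\bf (H)},
the function
\[
\varphi(r)=\int_0^r\exp\left(\int_0^s\phi(\sigma)\,d\sigma\right)ds
\]
satisfies $\varphi'\ge e^\alpha$ and $\varphi''=\phi\varphi'$. It therefore has
an inverse $\psi\in C^2(\mathbb R)$, and
\begin{equation}
\psi(0)=0,\qquad 0<\psi'\le e^{-\alpha},\qquad
\psi''=-\phi(\psi)\,(\psi')^2.\label{E8}
\end{equation}

\begin{theorem}[Fern\'andez]\label{T1}
Suppose that {\bf (H)} holds and that
$y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$. With controls in
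$L^\infty(\omega\times(0,T))$, system (\ref{E1}) is both null controllable and
approximately controllable in $L^2(\Omega)$ at time $T$.
\end{theorem}

\begin{proof}
We show that $\psi(z_d)$ is attained exactly, for every $z_d\in E$. Let $v$ and
$z$ be given by Proposition \ref{P2} for
$z_0=\varphi(y_0)\in H_0^1(\Omega)\cap L^\infty(\Omega)$, and set
\[
y=\psi(z),\qquad u=\psi'(z)\,v .
\]
By (\ref{E6}) and (\ref{E8}), $u$ is bounded, $y$ has the regularity required of
a solution, $y(0)=y_0$ and $y(T)=\psi(z_d)$. For almost every $t$, both factors
of $\nabla y=\psi'(z)\nabla z$ belong to $H^1(\Omega)$. The product rule and
(\ref{E8}) then give, in $L^1(Q_T)$,
\[
y_t-\Delta y=\psi'(z)(z_t-\Delta z)-\psi''(z)|\nabla z|^2
=u\chi_\omega+\phi(y)|\nabla y|^2 .
\]
Thus $y$ solves (\ref{E1}).

The choice $z_d=0$ proves null controllability. For $y_d\in L^\infty(\Omega)$ we
have $\varphi(y_d)\in L^2(\Omega)$ and
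\begin{equation}
\|\psi(z_d)-y_d\|\le e^{-\alpha}\|z_d-\varphi(y_d)\|.\label{E9}
\end{equation}
As $E$ and $L^\infty(\Omega)$ are dense in $L^2(\Omega)$, so is $\psi(E)$. This
proves approximate controllability.
\end{proof}

Hypothesis {\bf (H)} can be relaxed to $\phi\in C(\mathbb R)$ and
$\varphi(\mathbb R)=\mathbb R$, which allows for instance $\phi(s)=-s/(1+s^2)$.
Indeed, $z$ is bounded, so the global bound on $\psi'$ is needed only in
(\ref{E9}). There, take for $z_d$ the orthogonal projection of
$e^{s\Delta}\varphi(y_d)$ on $E_\mu$, with $s>0$ small and then $\mu$ large. By
(c), these projections converge uniformly as $\mu\to\infty$. So $z_d$ can be
chosen arbitrarily close to $\varphi(y_d)$ in $L^2(\Omega)$ with
$\|z_d\|_\infty\le\|\varphi(y_d)\|_\infty+1$, and a local bound on $\psi'$ is
enough.

\section{Initial control}

The density of $\psi(E)$ also gives the second theorem of \cite{F}, in which
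there is no source term and the control is the initial state.

\begin{theorem}[Fern\'andez]\label{T2}
Suppose that {\bf (H)} holds and that $u=0$. As $y_0$ ranges over
$H_0^1(\Omega)\cap L^\infty(\Omega)$, the final states of the solutions of
(\ref{E1}) form a dense subset of $L^2(\Omega)$.
\end{theorem}

\begin{proof}
Given $z_d\in E$, write $z_d=e^{T\Delta}h$ with $h\in E$. By the computation in
the proof of Theorem \ref{T1}, $y(t)=\psi(e^{t\Delta}h)$ solves (\ref{E1}) with
$u=0$ and $y_0=\psi(h)\in H_0^1(\Omega)\cap L^\infty(\Omega)$. Its final state is
$\psi(z_d)$, and $\psi(E)$ is dense.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AE} J. Apraiz, L. Escauriaza, Null-control and measurable sets,
ESAIM Control Optim. Calc. Var. 19 (2013) 239--254.

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, Observability
inequalities and measurable sets, J. Eur. Math. Soc. 16 (2014) 2433--2475.
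Numbering as in arXiv:1202.4876.

\bibitem{BM} H. Brezis, M. Marcus, Hardy's inequalities revisited,
Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 25 (1997) 217--237.

\bibitem{D} E. B. Davies, Heat Kernels and Spectral Theory, Cambridge University
Press, 1989.

\bibitem{DFGZ} A. Doubova, E. Fern\'andez-Cara, M. Gonz\'alez-Burgos, E. Zuazua,
On the controllability of parabolic systems with a nonlinear term involving the
state and the gradient, SIAM J. Control Optim. 41 (2002) 798--819.

\bibitem{ES} M. Egidi, A. Seelmann, An abstract Logvinenko--Sereda type theorem
for spectral subspaces, J. Math. Anal. Appl. 500 (2021) 125149.

\bibitem{F} L. A. Fern\'andez, Controllability properties for some semilinear
parabolic PDE with a quadratic gradient term, arXiv:1202.0785 (2012).

\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, Controllability of Evolution
Equations, Lecture Notes Series 34, Seoul National University, 1996.

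\bibitem{GT} D. Gilbarg, N. S. Trudinger, Elliptic Partial Differential Equations
of Second Order, 2nd ed., Springer, 1983.

\bibitem{JL} D. Jerison, G. Lebeau, Nodal sets of sums of eigenfunctions, in:
Harmonic Analysis and Partial Differential Equations, University of Chicago
Press, 1999, pp. 223--239.

\bibitem{L} O. A. Ladyzhenskaya, The Boundary Value Problems of Mathematical
Physics, Springer, 1985.

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la
chaleur, Comm. Partial Differential Equations 20 (1995) 335--356.

\bibitem{Ma} F. Marbach, Time-iteration methods for controllability,
arXiv:2602.19272 (2026).

\bibitem{Mi} L. Miller, A direct Lebeau--Robbiano strategy for the observability
of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14 (2010) 1465--1485.

\bibitem{P} K. D. Phung, Carleman commutator approach in logarithmic convexity
for parabolic equations, arXiv:1802.05949 (2018).

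\bibitem{PWZ} K. D. Phung, L. Wang, C. Zhang, Bang-bang property for time optimal
control of semilinear heat equation, Ann. Inst. H. Poincar\'e Anal. Non
Lin\'eaire 31 (2014) 477--499.

\bibitem{R} W. Rudin, Real and Complex Analysis, 3rd ed., McGraw-Hill, 1987.

\end{thebibliography}
\end{document}
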